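# Contractivity of Regularized Model Predictive Control at Every Horizon via Convex Cost Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when model predictive control (MPC) of a Schur stable linear plant is contracting for every horizon and for all convex regularizers or constraints on the individual inputs. We answer in terms of the *cost kernel*, the sequence that generates the Toeplitz Hessian of the nominal cost. Suppose the kernel is diagonal and convex, strictly so at its first index, and the terminal weight solves the Lyapunov or the Riccati equation. Then one norm and one factor certify contraction for all horizons and all such regularizers. Moreover, a diagonal convex kernel is necessary and sufficient for this guarantee to hold whenever penalized first-order lags are attached to all inputs. For a single-input plant with a nonconvex kernel, two lags and the constraint $|u|\le1$ already permit an unstable response to a periodic disturbance at all long horizons. For single-input relaxation systems with nonnegative modal weights, the optimal contraction factor is the open-loop spectral radius. Non-Euclidean norms are essential: for any controllable stable single-input plant with nonzero LQR gain, one slow lag rules out Euclidean contraction under $|u|\le1$ at all long horizons.

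## I. Introduction

### A. Context and motivation

Designers add convex terms to the cost of MPC to bound inputs, promote sparsity, or price resources. If the resulting closed loop is contracting, it forgets its initial state, entrains to periodic data, and tolerates disturbances [1].

Shima, Gokhale, Davydov, and Bullo [2] gave a linear matrix inequality (LMI) that certifies contraction for all convex stage-wise input regularizers at once. It concerns one plant, one tuning, and one horizon, and it requires open-loop stability. It leaves open which structure of a plant makes MPC contracting, and whether an infeasible LMI signals a real failure.

We look for a guarantee of the kind that passivity provides. It should hold at every horizon, and it should persist when simple components are attached to the plant. The components here are first-order lags, such as actuator temperatures or moving averages of an input. We determine exactly which stable plants admit this guarantee.

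### B. Literature review

Rawlings and Muske [3] proved that the Lyapunov terminal weight stabilizes input-constrained MPC of a stable plant at every horizon. Their result concerns the origin, not pairs of trajectories. Zafiriou [4] studied contraction of constrained MPC through the linear controllers associated with its active sets.

Multiplier tests for MPC appear in [5], [6], and the framework of [2] is extended to dynamic multipliers in [7]. For a fixed Euclidean norm, an LMI is exact over all cocoercive feedbacks [8]. These tests are run instance by instance. Global stability of linear MPC is undecidable in general [9].

Our sufficient condition has relatives outside control. Convex decay kernels make optimal trading strategies monotone [10]. They also make the cost multimodular [11], and multimodularity is known to yield ordered sensitivities of optimal decisions [12], [13]. Lemma 3 is a Riccati form of that principle. The passage from order to nonexpansiveness follows the idea of [14], and the norm in Theorem 1 uses the construction of [15].

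Relaxation systems have explicit unconstrained optimal controllers [16]. Our necessity statement has the form of a converse passivity theorem [17]. To the best of our knowledge, neither direction of the characterization below has appeared before.

### C. Contributions

All results concern Schur stable plants and convex regularizers of the individual inputs.

First, we prove that a diagonal convex kernel, strictly convex at its first index, gives contraction uniformly in the horizon and the regularizer, with the Lyapunov or Riccati terminal weight (Theorem 1).

Second, as the main result, we prove that diagonal convex kernels are exactly those for which the guarantee holds for every extension by lags (Theorem 2). For any other kernel there is an extension on which every terminal weight fails at all long horizons.

Third, for one input, we give explicit norms and factors under additional hypotheses. For relaxation systems with nonnegative modal weights, the factor is optimal (Theorem 3).

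Fourth, again for one input, we show that the failure already occurs under a constant input bound. We also show that Euclidean certificates, including the LMI of [2], cannot prove Theorem 1 (Theorem 4).

### D. Organization

Sections II and III give the background and the setting. Section IV develops the tools, Section V states the main results, and Section VI applies them. Section VII concludes. The longer proofs are in the appendices.

### E. Notation

We write $|\cdot|$ for the standard Euclidean norm, $\rho(\cdot)$ for the spectral radius, $e_j$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The $j$-th column of $B$ is $b_j$, and $b=B$ when there is one input. A norm is *Euclidean* if it equals $\sqrt{x^\top Xx}$ for some $X\succ0$. For a vector or bounded sequence $\xi$,
$$\operatorname{osc}(\xi):=\max\{0,\sup_i\xi_i\}-\min\{0,\inf_i\xi_i\}.$$

## II. Preliminaries

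We consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.\tag{1}$$
A *plant* is a tuple $(A,B,Q,R)$ with $A$ Schur, $Q\succeq0$, and $R\succ0$.

### A. Contraction theory

**Definition 1 (Contractivity).** The system $x(t+1)=F_t(x(t))$ is *strongly contracting* in a norm $\|\cdot\|$ with factor $\eta\in[0,1)$ if $\|F_t(x)-F_t(x')\|\le\eta\|x-x'\|$ for all $x,x',t$.

**Lemma 1 (Unstable products).** Suppose each of $G_1,\dots,G_s$ is the linear part of some $F_t$ on a nonempty open set where that map is affine, and $\rho(G_s\cdots G_1)>1$. Then the system is not strongly contracting in any norm. If $F_t=F$ for all $t$, there is also a periodic $d$ for which $x(t+1)=F(x(t))+d(t)$ has an exponentially unstable periodic solution.

*Proof.* Contraction would give $\|G_i\|<1$ for all $i$, contradicting the hypothesis. For the second claim, pick $\xi_i$ in the open set of $G_i$, extend the sequence periodically, and set $d(t)=\xi_{t+1}-F(\xi_t)$. The periodic solution $\xi$ has monodromy matrix $G_s\cdots G_1$. ∎

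### B. Lyapunov and Riccati equations

Let $P$ solve $P=Q+A^\top PA$. The Riccati equation and the LQR gain are
$$P_*=Q+A^\top P_*(A-BK_*),\qquad K_*=(R+B^\top P_*B)^{-1}B^\top P_*A.$$
We use three standard facts [18]. They hold for $Q\succeq0$ and $R\succ0$ whenever $(A,B)$ is stabilizable and $(A,Q)$ is detectable.

- **(R1)** There is a unique solution $P_*\succeq0$. The minimal infinite-horizon cost is $x^\top P_*x$, attained by $u=-K_*x$.
- **(R2)** The Riccati recursion converges to $P_*$ from every positive semidefinite matrix.
- **(R3)** $P_*$ depends continuously on the data.

## III. Problem Setup: Regularized MPC

### A. The control law

As in [2], the controller at time $t$ minimizes
$$\frac12\sum_{h=1}^H\big(x_h^\top Qx_h+u_h^\top Ru_h\big)+\frac12x_{H+1}^\top Q_{\rm f}x_{H+1}+V_{\rm reg}(U,t)\tag{2}$$
over $U=[u_1;\dots;u_H]$ and applies $u_1$. Here $x_1=x(t)$, $x_{h+1}=Ax_h+Bu_h$, and $Q_{\rm f}\succeq0$.

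**Assumption 1 (Convex input regularizers).**
$$V_{\rm reg}(U,t)=\sum_{h=1}^H\sum_{j=1}^m\ell_j(e_j^\top u_h,t+h),$$
where each $\ell_j(\cdot,t):\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, closed, and proper.

All regularizers below satisfy Assumption 1. It covers time-varying input bounds, soft input penalties, $\ell_1$ terms, and prices. For $m=1$ it is exactly Case 2 of [2].

Up to a term independent of $U$, the cost (2) equals $\frac12U^\top DU+U^\top Cx+V_{\rm reg}$ with $D\succ0$. The minimizer is therefore unique and continuous in $x$. The block rows of $C$ are
$$C_h=B^\top P^{\rm o}_{h+1}A^h,\qquad P^{\rm o}_{h+1}:=P+(A^\top)^{H-h}(Q_{\rm f}-P)A^{H-h},\tag{3}$$
where $P^{\rm o}_{h+1}$ is the cost-to-go matrix under zero input.

### B. The cost kernel

**Definition 2 (Convex kernel).** The *kernel* of a plant is
$$T_0=R+B^\top PB,\qquad T_k=B^\top PA^kB,\qquad T_{-k}=T_k^\top\quad(k\ge1).$$
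Put $\Theta_k=T_k-T_{k+1}$ for $k\in\mathbb Z$. The kernel is *convex* if every $T_k$ is diagonal and
$$\Theta_{k-1}-\Theta_k=T_{k-1}-2T_k+T_{k+1}\succeq0\qquad\text{for all }k\ge1.\tag{4}$$

Since $T_k\to0$, convexity implies $\Theta_k\succeq0$ and $T_k\succeq0$ for $k\ge0$. Expanding the cost of a square-summable input applied from rest gives
$$\sum_i\big(x_i^\top Qx_i+u_i^\top Ru_i\big)=\sum_{i,l}u_i^\top T_{i-l}u_l.\tag{5}$$
In particular, $Q_{\rm f}=P$ gives $D=[T_{h-i}]_{h,i=1}^H$.

### C. Lag extensions

**Definition 3 (Lag extension).** A *lag* on input $j$, with pole $a\in(0,1)$ and weight $q>0$, is an additional state $z(t+1)=az(t)+e_j^\top u(t)$. The matrix $Q$ is replaced by $\operatorname{diag}(Q,q)$. A *lag extension* adds finitely many lags, at least one on each input.

A lag can also be viewed as a quadratic regularizer on a moving average of an input. It adds $qa^{|k|}/(1-a^2)$ to $(T_k)_{jj}$. It therefore adds
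$$q\,a^{k-1}\,\frac{1-a}{1+a}\tag{6}$$
to the $j$-th diagonal entry in (4). When MPC is applied to an extension, $P$, $P_*$, and $Q_{\rm f}$ refer to the extended plant.

## IV. Methods: Invariant Cones and Slow Lags

### A. Secant gains

Given any horizon $H$ and diagonal matrices $W_1,\dots,W_H\succeq0$, set $P_{H+1}=Q_{\rm f}$ and
$$K_h=(R+W_h+B^\top P_{h+1}B)^{-1}B^\top P_{h+1}A,\qquad P_h=Q+A^\top P_{h+1}(A-BK_h).\tag{7}$$
We call $K_1$ a *secant gain for* $Q_{\rm f}$. By dynamic programming, $0\preceq P_h\preceq P_h^{\rm o}$. Also, $K_1$ is the first block row of $(D+W)^{-1}C$, where $W=\operatorname{diag}(W_1,\dots,W_H)$.

**Lemma 2 (Reduction to secant gains).** Suppose $\|A-BK\|\le\eta<1$ in an induced norm for all secant gains for $Q_{\rm f}$. Then MPC with this terminal weight is strongly contracting with factor $\eta$, for every horizon and regularizer. If the hypothesis holds for $Q_{\rm f}=P$, it holds for $Q_{\rm f}=P_*$.

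*Proof.* Subtract the optimality conditions at two states to get $C\Delta x+D\Delta U+\Delta g=0$, where $g$ is a subgradient of the regularizer. By Assumption 1, $\Delta U_i\Delta g_i\ge0$ in each coordinate.

Put $W_{ii}=\Delta g_i/\Delta U_i$ when $\Delta U_i\ne0$, and $W_{ii}=\nu>0$ otherwise. Let $\tilde g$ agree with $\Delta g$ on the latter coordinates and vanish elsewhere. Then
$$-(D+W)^{-1}C\Delta x=\Delta U+v,\qquad (D+W)v=\tilde g.$$
Since $v^\top Dv=\tilde g^\top v-v^\top Wv\le|\tilde g|^2/(4\nu)$, we have $v\to0$ as $\nu\to\infty$. The closed-loop increment is thus a limit of vectors $(A-BK)\Delta x$, which proves the first claim.

For the second, append stages with $W_h=0$. By (R2), every secant gain for $P_*$ is a limit of secant gains for $P$. ∎

### B. An invariant of the Riccati recursion

In this subsection $m=1$ and the kernel is convex. Write $\theta_k=\Theta_k$, and define
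$$y_k(v):=b^\top P(I-A)A^kv,\qquad \delta:=(\theta_0-\theta_1)/T_0\in[0,1].$$
Then $y_0(b)=\theta_0-R$, and $y_k(b)=\theta_k$ for $k\ge1$.

Call a closed convex cone $\mathcal K\subseteq\mathbb R^n$ *compatible* if
$$A\mathcal K\subseteq\mathcal K,\qquad b-Ab\in\mathcal K,\qquad y_1\ge0\text{ on }\mathcal K.$$
By (4), one such cone is
$$\mathcal K_{\max}:=\{v: y_k(v)\ge0\text{ for all }k\ge1\}.$$
Every compatible cone contains $b=\sum_{k\ge0}A^k(b-Ab)$.

Fix a compatible cone. Let $\mathcal N$ be the set of symmetric matrices $N$ such that
$$v^\top Nv'\ge0\quad\text{and}\quad b^\top Nv\le b^\top PAv\qquad\text{for all }v,v'\in\mathcal K.\tag{8}$$
We have $0\in\mathcal N$, because $b^\top PAv=\sum_{k\ge1}y_k(v)\ge0$ on $\mathcal K$.

**Lemma 3 (Positivity of secant gains).** Let $P-Q_{\rm f}\in\mathcal N$. Then every secant gain $K$ is nonnegative on $\mathcal K$ and satisfies $Kb\le1-\delta$. If $\eta\ge0$ satisfies
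$$\eta b-Ab\in\mathcal K,\qquad\theta_1\le\eta\theta_0,\tag{9}$$
then also $Kb\le\eta$.

*Proof.* We use backward induction in (7). Suppose $N:=P-P_{h+1}\in\mathcal N$. Write $K=K_h$ and $\gamma=R+W_h+b^\top P_{h+1}b$, so that $0<\gamma\le T_0+W_h$. By (8),
$$b^\top P_{h+1}v\ge y_0(v)\qquad(v\in\mathcal K).\tag{10}$$
Applying (10) to $Av$ gives $\gamma Kv\ge y_1(v)\ge0$. Applying it to $\eta b-Ab$ gives
$$\gamma(\eta-Kb)=\eta(R+W_h)+b^\top P_{h+1}(\eta b-Ab)\ge\eta W_h+\eta\theta_0-\theta_1\ge0.$$
Condition (9) always holds for $\eta=1$. Hence
$$1-Kb\ge\frac{W_h+\theta_0-\theta_1}{W_h+T_0}\ge\delta.$$

It remains to check (8) for $N':=P-P_h=A^\top NA+\gamma K^\top K$. The first inequality follows from $A\mathcal K\subseteq\mathcal K$ and the positivity of $K$. For the second, use $b-Ab\in\mathcal K$ and $Kb\le1$:
$$b^\top N'v=(Ab)^\top NAv+(Kb)\,\gamma Kv\le b^\top NAv+b^\top P_{h+1}Av=b^\top PAv.\qquad∎$$

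Define the seminorm, possibly infinite,
$$\|x\|_{\mathcal K}:=\inf\{\alpha+\beta:\ \alpha,\beta\ge0,\ \ \alpha b-x\in\mathcal K,\ \ \beta b+x\in\mathcal K\}.\tag{11}$$
It is at most $1$ on each vector $A^k(b-Ab)$. It is therefore finite on their span, which is the controllable subspace $\mathcal X$ of $(A,b)$.

**Proposition 1 (From positivity to contraction).** Let $P-Q_{\rm f}\in\mathcal N$.

1. Under (9), $\|(A-bK)x\|_{\mathcal K}\le\eta\|x\|_{\mathcal K}$ for every secant gain $K$ and every $x$ with $\|x\|_{\mathcal K}<\infty$.
2. If $\delta>0$, there are $c>0$ and $\lambda<1$ with the following property. If $x_0\in\mathcal X$ and $x_{t+1}=(A-bK^{(t)})x_t$ for arbitrary secant gains $K^{(t)}$, then $|x_t|\le c\lambda^t|x_0|$.

The proof is in Appendix A.

### C. Limit gains and slow lags

We return to arbitrary $m$ and arbitrary kernels. An input is *pinned* at a stage if it is fixed to zero, and *free* otherwise. Two kinds of infinite-horizon problems with pins define *limit gains* $K$, through their first input $u=-Kx$.

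- For $p\in\mathbb Z_{\ge0}^m$, the *release gain* $K^p$ arises when input $j$ is pinned for the first $p_j$ stages and is free afterwards. It is computed from $P_*$ by finitely many Riccati steps with the pinned inputs deleted. In particular, $K^0=K_*$ and $K^{\mathbf 1}=0$.
- The *one-shot gain* $L_j=e_j(R_{jj}+b_j^\top Pb_j)^{-1}b_j^\top PA$ arises when only input $j$ is free, and only at the first stage.

Fix any $Q_{\rm f}\succeq0$. By (R2) and (3), the gain of the horizon-$H$ problem with the same pins converges to the limit gain as $H\to\infty$.

**Lemma 4 (Slow lags).** Add to each input a lag with pole $a$ and weight $q=\sqrt{1-a}$. As $a\to1$, the release gains of the extension tend to $[\,K^p\ \ 0\,]$, and its one-shot gains tend to $[\,0\ \ e_je_j^\top\,]$.

*Proof.* The Lyapunov matrix of the extension is $\operatorname{diag}(P,\frac{q}{1-a^2}I)$, and $q/(1-a^2)\to\infty$. This proves the claim for one-shot gains.

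For release gains it suffices to show that the Riccati matrix of the extension tends to $\operatorname{diag}(P_*,0)$. The optimal cost from $(x,z_0)$ is at least $x^\top P_*x$.

For an upper bound, let $u^*$ be the LQR input sequence of the original plant from $x$. Apply $u_t=u^*_t-\mu z_t$ with $\mu=\sqrt q$. Then $z_{t+1}=(a-\mu)z_t+u_t^*$, so for $a\ge\mu$,
$$\|z\|_{\ell^2}\le\kappa/\sqrt\mu,\qquad\kappa:=|z_0|+\sum_t|u_t^*|<\infty.$$
The lags cost at most $\kappa^2\sqrt q$, and $\|u-u^*\|_{\ell^2}\le\kappa\sqrt\mu$. Since $A$ is Schur, the original cost is continuous on $\ell^2$. The total cost thus tends to $x^\top P_*x$. ∎

A controller that expects to act later ignores a slow lag, while a controller with one remaining move cancels it at once. Alternating between these behaviors exposes any failure of convexity.

**Proposition 2 (Instability from a nonconvex kernel).** Suppose the kernel is not convex. Then there is an extension with two lags per input that has a finite product of closed-loop matrices, formed with its limit gains, of spectral radius greater than $1$.

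The second lags can be given a pole exceeding the modulus of all other poles. For $m=1$, only the gains $0$, $K_*$, and $L_1$ of the extension are needed.

The proof is in Appendix B. For one input, all three gains occur approximately under a constant bound.

**Lemma 5 (Realization by saturation).** Let $m=1$ and $b^\top PA\ne0$, and add one lag with pole $a>\rho(A)$. Apply MPC with the constraint $|u|\le1$ and any fixed $Q_{\rm f}\succeq0$ to the extension. For every $\epsilon>0$ and all sufficiently large $H$, the control law is affine on three nonempty open sets, with gains within $\epsilon$ of the gains $0$, $K_*$, and $L_1$ of the extension.

The proof is in Appendix C.

## V. Main Results: Contractivity at Every Horizon

Table I summarizes the results. Appendix D proves the theorems.

| Hypothesis on the stable plant | Conclusion | Result |
|---|---|---|
| Convex kernel, $\Theta_1\prec\Theta_0$ | One contraction norm for all horizons and regularizers | Theorem 1 |
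| None | All lag extensions have this property if and only if the kernel is convex | Theorem 2 |
| $m=1$, relaxation system, nonnegative modal weights | Optimal factor $\rho(A)$ | Theorem 3 |
| $m=1$, nonconvex kernel | Two lags permit an unstable periodic response at long horizons | Theorem 4 |
| $m=1$, controllable, $K_*\ne0$ | One lag excludes Euclidean contraction at long horizons | Theorem 4 |

*Table I. The positive results hold for $Q_{\rm f}\in\{P,P_*\}$. The negative results hold for every fixed $Q_{\rm f}\succeq0$.*

### A. The exact condition

**Theorem 1 (Contractivity for convex kernels).** Suppose a plant has a convex kernel and $\Theta_1\prec\Theta_0$. Then there are a norm and a factor $\eta<1$, depending only on the plant, such that regularized MPC is strongly contracting for $Q_{\rm f}\in\{P,P_*\}$, every $H\ge1$, and every regularizer satisfying Assumption 1.

By the Banach fixed-point theorem, a time-invariant regularizer then gives a unique, globally exponentially stable equilibrium. The regularizer need not be minimized at zero. A periodic regularizer gives a unique globally attracting periodic solution.

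**Theorem 2 (Characterization).** For a plant $(A,B,Q,R)$ and regularizers satisfying Assumption 1, the following are equivalent.

1. The kernel is convex.
2. Every lag extension has one norm and one factor for which MPC is strongly contracting for $Q_{\rm f}\in\{P,P_*\}$, every horizon, and every regularizer.
3. Every lag extension has some $Q_{\rm f}\succeq0$ and infinitely many horizons at which each regularizer gives a closed loop that is strongly contracting in some norm.

**Remark 1 (Meaning of necessity).** A particular plant with a nonconvex kernel can be contracting at every horizon. For example, take $Q_{\rm f}=P$ and $R$ so large that all secant gains are small. Theorem 2 shows that such contraction can always be destroyed by lags. For several inputs, any coupling in the kernel, however weak, has this consequence.

For one input, convexity can always be imposed by changing the cost.

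**Corollary 1 (Contractivity by design).** Let $m=1$, $a\in(\rho(A),1)$, and
$$q>\frac{1+a}{1-a}\,\max\Big\{0,\ \sup_{k\ge1}a^{1-k}(\Theta_k-\Theta_{k-1})\Big\}.$$
Then the extension by the single lag $(a,q)$ satisfies the conclusion of Theorem 1.

*Proof.* The supremum is finite because $a>\rho(A)$. By (6), the extension satisfies (4) strictly. ∎

### B. Explicit norms and factors

**Theorem 3 (Explicit certificates).** Let $m=1$. The following statements hold for every horizon and every regularizer satisfying Assumption 1.

1. Suppose $(A,b)$ is controllable, $(A,b^\top PA)$ is observable, and $0\le\Theta_{k+1}\le\eta\Theta_k$ for all $k\ge0$, where $\eta\in(0,1)$. For $Q_{\rm f}\in\{P,P_*\}$, MPC is strongly contracting with factor $\eta$ in the norm
$$\|x\|=\operatorname{osc}\Big(\big(b^\top P(I-A)A^kx/\Theta_k\big)_{k\ge1}\Big).$$
2. Suppose $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_i\in[0,1)$, $b=\mathbf 1$, and $Q\succeq0$ has nonnegative entries. For every $R>0$ and $Q_{\rm f}\in\{Q,P,P_*\}$, MPC is strongly contracting with factor $\rho(A)$ in the norm $\operatorname{osc}(x)$. No smaller factor is valid for all regularizers in any norm.

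### C. Constant input bounds

**Theorem 4 (Limits of contractivity under saturation).** Let $m=1$, and let the regularizer be the constraint $|u|\le1$.

1. If the kernel is not convex, there is an extension by two lags with the following property. For every $Q_{\rm f}\succeq0$ and all sufficiently large $H$, the closed loop is not strongly contracting in any norm, and some periodic additive disturbance produces an exponentially unstable periodic solution.
2. Suppose $(A,b)$ is controllable and $K_*\ne0$. Add one lag with pole $a$ sufficiently close to $1$ and weight $\sqrt{1-a}$. For every $Q_{\rm f}\succeq0$ and all sufficiently large $H$, the closed loop is not strongly contracting in any Euclidean norm.

**Remark 2 (Comparison with the LMI).** The LMI in [2, Theorem 2] implies Euclidean contraction under $|u|\le1$. It is therefore infeasible in the setting of part 2. If the original kernel is convex and $Q_{\rm f}\in\{P,P_*\}$, the same loop is contracting at every horizon by Theorem 2. This already happens with two states, starting from $A=1/2$ and $B=Q=R=1$.

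## VI. Analytical Case Studies

In this section $m=1$, $R>0$ is arbitrary, and $Q_{\rm f}\in\{P,P_*\}$.

### A. Parallel lags with dead time

Let the state cost be the square of an output with transfer function $\zeta^{-d}\sum_i g_i/(\zeta-a_i)$, where $g_i>0$ and $a_i\in(0,1)$. Apart from the term $R$ in $T_0$, the kernel is the autocorrelation of the impulse response,
$$\sum_{i,l}\frac{g_ig_l}{1-a_ia_l}\,a_l^k\qquad(k\ge0).$$
This sequence is convex and does not depend on the delay $d$, so Theorem 1 applies. The first-order-plus-dead-time model of process control, with an integer delay, is a special case.

### B. Two lags in series

Now let the output have transfer function $1/((\zeta-a_1)(\zeta-a_2))$ with $0<a_2<a_1<1$. The second difference of its autocorrelation at index $k$ is
$$\frac{1}{(a_1-a_2)(1-a_1a_2)}\left(a_1^k\,\frac{1-a_1}{1+a_1}-a_2^k\,\frac{1-a_2}{1+a_2}\right).$$
For $(a_1,a_2)=(1/2,1/4)$ it is positive for all $k\ge1$, and Theorem 1 applies. For $(0.9,0.8)$ it is negative at $k=2$, and part 1 of Theorem 4 applies. Positive real poles alone therefore do not ensure a convex kernel.

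### C. Symmetric and normal plants

Let $A$ be symmetric with spectrum in $[0,1)$, let $(A,b)$ be controllable, and let $Q=I$. Such models describe heat conduction and the disagreement dynamics of consensus networks with one actuator. Diagonalize $A$ orthogonally, then divide each coordinate by the corresponding entry of $b$. This gives the form in part 2 of Theorem 3, so MPC contracts with factor $\rho(A)$.

The interval $[0,1)$ cannot be enlarged within the class of normal plants. Take any $\lambda\notin[0,1)$ with $|\lambda|<1$. Let $A$ be the real scalar or scaled rotation with eigenvalue $\lambda$, and let $|b|=1$ and $Q=I$. Then $T_k=\operatorname{Re}(\lambda^k)/(1-|\lambda|^2)$ for $k\ge1$. This is negative for some $k$, so the kernel is not convex.

After the lag states are rescaled, Theorem 4 gives a normal plant of order at most four with $Q=I$ and with its two other poles in $(0,1)$. Under $|u|\le1$, its MPC is not contracting at any sufficiently long horizon.

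## VII. Conclusion

For stable linear plants with convex regularizers on the individual inputs, a diagonal convex cost kernel characterizes the contraction guarantees that hold at every horizon for every lag extension. The proof of sufficiency requires non-Euclidean norms. State regularizers, regularizers that couple several inputs, and unstable plants are not covered by the sufficient condition and remain to be studied.

## Appendix A. Proof of Proposition 1

*Part 1.* Let $(\alpha,\beta)$ be feasible in (11), and put $u=-Kx$ and $x^+=Ax+bu$. By Lemma 3,
$$-\alpha Kb\le u\le\beta Kb,\tag{12}$$
so $\eta\alpha+u\ge0$ and $\eta\beta-u\ge0$. Moreover,
$$(\eta\alpha+u)b-x^+=\alpha(\eta b-Ab)+A(\alpha b-x)\in\mathcal K,$$
$$(\eta\beta-u)b+x^+=\beta(\eta b-Ab)+A(\beta b+x)\in\mathcal K.$$
Hence $\|x^+\|_{\mathcal K}\le\eta(\alpha+\beta)$. Take the infimum over $(\alpha,\beta)$.

*Part 2.* The seminorm is finite, hence continuous, on $\mathcal X$. Choose $M\ge1$ with $\|A^Mb\|_{\mathcal K}<1/2$. Then $\frac12b-A^Mb\in\mathcal K$.

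Let $(\alpha_0,\beta_0)$ be feasible for $x_0$. Put $u_t=-K^{(t)}x_t$, $\alpha_{t+1}=\alpha_t+u_t$, and $\beta_{t+1}=\beta_t-u_t$. The computation in part 1 with $\eta=1$ shows that $(\alpha_t,\beta_t)$ is feasible for $x_t$. By (12) and Lemma 3, $\alpha_{t+1}\ge\delta\alpha_t$. Thus $\alpha_t\ge\delta^M\alpha_0$ for $t\le M$.

The vector $s_t=\alpha_tb-x_t$ satisfies $s_{t+1}=As_t+\alpha_t(b-Ab)$. Summing this recursion gives
$$s_M-\delta^M\alpha_0(b-A^Mb)\in\mathcal K,\qquad\text{and so}\qquad s_M-\tfrac12\delta^M\alpha_0b\in\mathcal K.$$
The same argument applies to $\beta_tb+x_t$. Therefore the nonnegative pair
$$\big(\alpha_M-\tfrac12\delta^M\alpha_0,\ \beta_M-\tfrac12\delta^M\beta_0\big)$$
is feasible for $x_M$. Since $\alpha_M+\beta_M=\alpha_0+\beta_0$,
$$\|x_M\|_{\mathcal K}\le(1-\tfrac12\delta^M)\|x_0\|_{\mathcal K}.$$

The seminorm never increases along the trajectory, and $|u_t|\le\|x_t\|_{\mathcal K}$ by (12). Thus $u_t$ decays exponentially, uniformly over the gains. So does $x_t$, because $x_{t+1}=Ax_t+bu_t$ and $A$ is Schur. ∎

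## Appendix B. Proof of Proposition 2

A *test of input $j$* applies $u_0=e_j$ at rest and then runs a finite sequence of release gains in feedback. Its *residual* is the total input $\sigma=\sum_{t\ge0}u_t$ over the test. Its *return matrix* is $I-\sigma e_j^\top$.

### Step 1: Slow lags implement return matrices

Suppose a plant has finitely many tests whose return matrices have a product of spectral radius greater than $1$. Add the lags of Lemma 4, and consider the limits of the closed-loop matrices as $a\to1$.

Start from $(x,z)=(0,z)$. The one-shot gain of input $j$ applies $u=-z_je_j$. The release gains of the test ignore the lag states, which accumulate the input. By linearity, the lag state at the end is $(I-\sigma e_j^\top)z$.

Follow each test by $N$ steps with zero gain. These contribute the factor $\operatorname{diag}(A^N,I)$, which tends to $\operatorname{diag}(0,I)$. As $N\to\infty$, the full product thus tends to a matrix that preserves $\{0\}\times\mathbb R^m$ and acts there as the product of the return matrices.

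By continuity of the spectral radius, we may fix a large $N$ and then $a<1$ close to $1$ so that the product has spectral radius greater than $1$. It remains to produce such tests by adding one lag per input to the original plant.

### Step 2: Heavily weighted integrators

Temporarily add to each input an exact integrator with weight $1/\varepsilon$. This system is stabilizable and detectable, so its release gains and tests are defined.

Consider the plan associated with $K^p$ at time $t$, after a finite input history applied from rest. Let $u$ be the history followed by the plan, and put $S_i=\sum_{l\le i}u_l$. By (5), the plan minimizes
$$\sum_i|S_i|^2+\varepsilon\sum_{i,l}u_i^\top T_{i-l}u_l$$
over $S\in\ell^2$. The free coordinates are $e_j^\top S_i$ for $i\ge t+p_j$, and all others are fixed. Since $u_i=S_i-S_{i-1}$, each free coordinate satisfies
$$e_j^\top S_i=-\varepsilon\sum_l e_j^\top\Theta_{i-l}u_l.$$

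The sequence $\Theta$ is summable, so the right side is $\varepsilon$ times a bounded operator applied to $S$. The free part of $S$ is therefore $O(\varepsilon)$ in $\ell^2$, uniformly over bounded histories of a given length. Consequently,
$$e_j^\top S_i=-\varepsilon\sum_l e_j^\top\Theta_{i-l}\bar u_l+O(\varepsilon^2)\qquad(i\ge t+p_j).\tag{13}$$
Here $\bar u$ is the history followed by the plan that resets coordinate $j$ of $S$ to zero at time $t+p_j$, for each $j$, and does nothing else.

### Step 3: A nonconvex diagonal entry

Suppose $(\Theta_{k-1}-\Theta_k)_{jj}<0$ for some $j$ and some $k\ge1$. Test input $j$ with $k$ steps of the LQR gain. By the principle of optimality, these steps execute the plan made at time $1$.

For that plan, $\bar u_0=e_j$, $\bar u_1=-e_j$, and all other $\bar u_l$ vanish. By (13),
$$\sigma_j=e_j^\top S_k=\varepsilon(\Theta_{k-1}-\Theta_k)_{jj}+O(\varepsilon^2)<0$$
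for small $\varepsilon$. The return matrix has the eigenvalue $1-\sigma_j>1$. This is the only case when $m=1$.

### Step 4: A nonzero off-diagonal entry

Otherwise, relabel the inputs so that $(T_k)_{21}\neq0$ for some $k\in\mathbb Z$. Define
$$\varphi(k)=(\Theta_k)_{21},\qquad\psi(k)=(\Theta_k)_{12}=-\varphi(-k-1).$$
Since $T_k\to0$ as $|k|\to\infty$, the sequence $\varphi$ is nonzero and sums to zero. Hence $\varphi(r)\varphi(s)<0$ for some $r,s$. If $r=0$ or $s=-1$, exchange $r$ and $s$. Then $r$ and $r':=-s-1$ are both nonzero, and
$$\varphi(r)\psi(r')>0.$$

Fix $M>\max\{|r|,|r'|\}$. Test input $1$ up to time $2M$ as follows.

- At times $M-r$ and $2M$, use $K^p$ with $p_1=0$ and all other entries equal to $|r|$.
- At time $M$, use $K^p$ with $p_2=0$ and all other entries equal to $|r|$.
- At all other times, use the zero gain.

Apply (13) at the three active times in chronological order. Each time, up to $O(\varepsilon)$, the sequence $\bar u$ has $\bar u_0=e_1$, $\bar u_{M-r}=-e_1$, and no other nonzero entry. Indeed, at time $M$ the reset of input $1$ has already occurred if $r>0$, and is planned for time $M+|r|=M-r$ if $r<0$.

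Input $2$ moves only at time $M$, input $1$ moves last at time $2M$, and no other input moves. Thus
$$\sigma=\varepsilon\big(\varphi(r)-\varphi(M)\big)e_2+\varepsilon(\Theta_{M+r}-\Theta_{2M})_{11}\,e_1+O(\varepsilon^2).$$

Exchange the two inputs and use $r'$ to obtain a test of input $2$ with residual $\sigma'$. Write
$$(I-\sigma'e_2^\top)(I-\sigma e_1^\top)=I-\varepsilon Y.$$
Letting first $\varepsilon\to0$ and then $M\to\infty$ gives
$$Y\to\varphi(r)e_2e_1^\top+\psi(r')e_1e_2^\top.$$
The limit has the negative eigenvalue $-\sqrt{\varphi(r)\psi(r')}$. For a large $M$ and then a small $\varepsilon$, the product of the two return matrices has an eigenvalue with real part greater than $1$.

### Step 5: From integrators to lags

Fix $\varepsilon$ and the tests. Replace the integrators by lags with pole $a'$ and weight $1/\varepsilon$. By (R3), the finitely many release gains involved are continuous at $a'=1$, and so are the residuals. The spectral radius therefore remains greater than $1$ for some $a'\in(0,1)$.

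Apply Step 1 to this plant, taking $a>\max\{a',\rho(A)\}$. ∎

## Appendix C. Proof of Lemma 5

Let $c=q/(1-a^2)$. By (3), the row $C_h$ of the extension tends to $[\,b^\top PA^h\ \ ca^h\,]$ as $H\to\infty$. For $h\ge2$, this limit is not a multiple of the limit of $C_1$. Otherwise $b^\top PA(A^{h-1}-a^{h-1}I)=0$, which is impossible because $a>\rho(A)$ and $b^\top PA\ne0$.

From now on, all symbols refer to the extension. Let $\omega=\max_h\sum_i|D_{hi}|$. If $|C_hx|>\omega$, the derivative of the cost in $u_h$ has constant sign on the box. In that case $u_h=-\operatorname{sign}(C_hx)$.

*The gain $0$.* On the open set $\{C_1x>\omega\}$, the first input is constant. This set is nonempty for large $H$.

*The gain $K_*$.* Near the origin no constraint is active. The gain there tends to $K_*$ by (R2).

*The gain $L_1$.* Fix $N\ge2$. For large $H$, the rows $C_1$ and $C_h$ are linearly independent for each $h=2,\dots,N$. Choose $\bar x\in\ker C_1$ with $C_h\bar x\ne0$ for all these $h$, and choose $\hat x$ with $C_1\hat x=1$.

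For large $s$, every point $x=s\bar x+\tau\hat x$ with $|\tau|\le\omega+1$ satisfies $|C_hx|>\omega$ for $h=2,\dots,N$. Along this segment $u_1$ passes continuously from $1$ to $-1$. Hence the open set
$$\{x:\ |u_1(x)|<1,\ \ |C_hx|>\omega\text{ for }h=2,\dots,N\}$$
is nonempty.

Choose a point of this set whose plan has the fewest saturated inputs. By continuity and minimality, exactly the same inputs are saturated, at the same bounds, on a neighborhood. The control law is affine there. Its gain is that of the problem in which these inputs are pinned, namely
$$(R+b^\top P_2b)^{-1}b^\top P_2A,\qquad P_2=P+(A^\top)^{N-1}(P_{N+1}-P)A^{N-1}.$$
Here $0\preceq P_{N+1}\preceq P^{\rm o}_{N+1}$ is bounded independently of $N$ and $H$. For large $N$, the gain is therefore within $\epsilon$ of $L_1$. ∎

## Appendix D. Proofs of Theorems 1–4

### A. Proof of Theorem 1

By Lemma 2, it suffices to treat secant gains for $Q_{\rm f}=P$. Then $D=[T_{h-i}]$ and $C_h=B^\top PA^h$. Since the kernel is diagonal, $D+W$ does not couple different inputs.

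Row $j$ of a secant gain $K$ is thus a secant gain of the single-input plant $(A,b_j,Q,R_{jj})$. That plant has a convex kernel with $\delta>0$. The row is also a linear combination of the rows $b_j^\top PA^h$ with $h\ge1$. It therefore vanishes on the controllable subspace $\mathcal X_l$ of $(A,b_l)$ for every $l\ne j$.

It follows that $A-BK$ preserves each $\mathcal X_j$ and acts there as the corresponding single-input closed loop. Apply part 2 of Proposition 1 with $\mathcal K_{\max}$. All products of the matrices $A-BK$ then decay uniformly and exponentially on $\mathcal X=\mathcal X_1+\dots+\mathcal X_m$.

In a basis adapted to $\mathcal X$, these matrices are block triangular. The other diagonal block is the map induced by $A$ on $\mathbb R^n/\mathcal X$, which is Schur. The off-diagonal blocks are uniformly bounded, because $0\preceq P_h\preceq P$ in (7). Hence there are $c>0$ and $\eta\in(0,1)$ such that every product of $t$ such matrices satisfies $|G_t\cdots G_1x|\le c\eta^t|x|$. Define
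$$\|x\|:=\sup_{t\ge0}\ \sup_{G_1,\dots,G_t}\eta^{-t}|G_t\cdots G_1x|.$$
This is a norm in which $\|A-BK\|\le\eta$ for every secant gain. Lemma 2 completes the proof. ∎

### B. Proof of Theorem 2

*1 ⇒ 2.* By (6), every lag extension has a convex kernel with $\Theta_1\prec\Theta_0$. Apply Theorem 1.

*2 ⇒ 3.* This is immediate.

*3 ⇒ 1.* Suppose the kernel is not convex. Take the extension and the product from Proposition 2, and fix any $Q_{\rm f}\succeq0$. Replace each limit gain by the gain of the horizon-$H$ problem with the same pins. For all large $H$, the product still has spectral radius greater than $1$.

Concatenate these finitely many pin patterns of length $H$ into a periodic schedule. Let $\ell_j(\cdot,t)$ be the indicator of $\{0\}$ when input $j$ is pinned at time $t$, and let it be zero otherwise. Every closed-loop map $F_t$ is linear, and each factor of the product equals some $F_t$. By Lemma 1, this loop is not strongly contracting in any norm. So statement 3 fails. ∎

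### C. Proof of Theorem 3

*Part 1.* The kernel is convex. The cone $\mathcal K_{\max}$ satisfies (9), since $\theta_1\le\eta\theta_0$ and $y_k(\eta b-Ab)=\eta\theta_k-\theta_{k+1}\ge0$ for $k\ge1$.

The seminorm (11) is finite by controllability. Observability of $(A,b^\top PA)$ makes $A$ invertible and each functional $y_k$ nonzero. Since $|y_k(x)|\le\theta_k\|x\|_{\mathcal K_{\max}}$ for $k\ge1$, each such $\theta_k$ is positive. Thus (11) equals the stated expression, which is a norm by observability. Apply part 1 of Proposition 1 and Lemma 2.

*Part 2.* The entries $P_{il}=Q_{il}/(1-a_ia_l)$ are nonnegative, so $c:=P\mathbf 1\ge0$. We have
$$y_k(v)=\sum_ic_i(1-a_i)a_i^kv_i.$$
The kernel is therefore convex, the nonnegative orthant is compatible, and (9) holds with $\eta=\rho(A)$. For this cone, (11) equals $\operatorname{osc}(x)$.

The matrix $P-Q=APA$ satisfies (8), because $P$ has nonnegative entries and $0\le A\mathbf 1\le\mathbf 1$. Proposition 1 and Lemma 2 now cover all three terminal weights.

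Finally, the constraint $u=0$ gives the closed loop $x\mapsto Ax$. Its factor is at least $\rho(A)$ in every norm. ∎

### D. Proof of Theorem 4

*Part 1.* Take the extension from Proposition 2. After the first lag is added, $b^\top PA$ has a nonzero entry in the lag coordinate. Lemma 5 therefore applies to the addition of the second lag. For all large $H$, each factor of the unstable product is approximated as closely as desired by a linear part of the closed-loop map. Lemma 1 gives both claims.

*Part 2.* We have $b^\top PA\ne0$, since otherwise $P$ would solve the Riccati equation and give $K_*=0$. By Lemma 4, as $a\to1$, the closed-loop matrices of the zero, LQR, and one-shot gains tend to
$$G_0=\begin{bmatrix}A&0\\0&1\end{bmatrix},\qquad G_1=\begin{bmatrix}A-bK_*&0\\-K_*&1\end{bmatrix},\qquad G_2=\begin{bmatrix}A&-b\\0&0\end{bmatrix}.$$

Suppose $X\succeq0$ satisfies $G_i^\top XG_i\preceq X$ for $i=0,1,2$. Let $e=[0;1]$. For $i=0,1$ we have $G_ie=e$, so $e$ lies in the kernel of the positive semidefinite matrix $X-G_i^\top XG_i$. This means $Xe=G_i^\top Xe$.

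For $i=0$, this gives $Xe=[0;\xi]$, because $A$ is Schur. For $i=1$, it gives $K_*^\top\xi=0$. Hence $Xe=0$.

The kernel of $X$ is invariant under each $G_i$. It therefore also contains $G_0^kG_2e=[-A^kb;0]$ for all $k\ge0$. Controllability now gives $X=0$.

The positive semidefinite matrices of trace one form a compact set. So no triple sufficiently close to $(G_0,G_1,G_2)$ admits a nonzero $X\succeq0$ satisfying these inequalities. By Lemma 5, for $a$ close to $1$ and all large $H$, the closed-loop map has three linear parts that form such a triple. Euclidean contraction would supply a matrix $X\succ0$ for them, a contradiction. ∎
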